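# Asymptotics of Gaussian Support Vector Machines for Smooth Decision Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the hard-margin Support Vector Machine (SVM) with a Gaussian kernel of bandwidth $\sigma$, trained on $n$ noiselessly labelled points in $\mathbb R^d$ whose classes meet along a piecewise $C^\alpha$ boundary. We determine its worst-case error, up to logarithmic factors, at every bandwidth $\sigma\ge1/n$. At $\sigma=n^{-1/(\alpha+d-1)}$ the error is $n^{-\alpha/(\alpha+d-1)}$. No classifier does better, so the SVM is minimax optimal up to logarithms for every $\alpha\ge1$. For all $\sigma\ge n^{-1/(2\alpha+2d)}$, uniformly as $\sigma\to\infty$, the error is $n^{-\alpha/(\alpha+d)}$: a very wide kernel costs exactly one dimension. The same rates hold for the logistic and other monotone convex losses with a suitable, very small regularization parameter.

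## 1 Introduction

From points $x_1,\dots,x_n$ with labels $y_i=\pm1$, the hard-margin SVM [6], taken here without an offset, builds a classifier $\operatorname{sgn}f$ by solving

$$\min_{f\in\mathcal H}\|f\|_K^2\quad\text{subject to}\quad y_if(x_i)\ge1,\qquad i=1,\dots,n.\tag{1}$$

Throughout, $\mathcal H$ is the Reproducing Kernel Hilbert Space of $K(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$. For distinct points the problem is feasible, and its solution satisfies

$$f=\sum_i a_iy_iK(x_i,\cdot),\qquad a_i\ge0,\qquad a_i\,(y_if(x_i)-1)=0.\tag{2}$$

In particular $\sum_ia_i=\|f\|_K^2$. The soft-margin SVM returns this same function once its regularization parameter $\lambda$ is small enough.

Lippert and Rifkin [16] reported that Gaussian regularized least-squares (RLS) classifies unexpectedly well when $\sigma$ is huge and $\lambda$ is tiny. They proved that, on a fixed generic data set, the choice $\lambda=\sigma^{-(2k+1)}$ produces a polynomial fit of degree $k$ as $\sigma\to\infty$. They anticipated similar behavior for SVMs and other convex losses, and pursued it in [17]. Keerthi and Lin [12] had treated the linear case. A limit at fixed $n$ leaves the statistical questions open. How accurate is a nearly unregularized Gaussian classifier, and what does a moderate bandwidth offer that a polynomial does not?

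We answer both questions for the SVM when the labels are noiseless and the boundary is piecewise $C^\alpha$. The classes may touch, so no margin is assumed. Our main result (Theorem 3) is that the worst-case error equals, up to powers of $\log n$,

$$r(n,\sigma)=\begin{cases}
n^{-1/d}, & n^{-1}\le\sigma\le n^{-1/d},\\[2pt]
\sigma^{1-d}/n, & n^{-1/d}\le\sigma\le n^{-1/(\alpha+d-1)},\\[2pt]
(\sigma^2/n)^{\alpha/(\alpha+d+1)}, & n^{-1/(\alpha+d-1)}\le\sigma\le n^{-1/(2\alpha+2d)},\\[2pt]
n^{-\alpha/(\alpha+d)}, & n^{-1/(2\alpha+2d)}\le\sigma<\infty.
\end{cases}\tag{3}$$

The least value, $n^{-\alpha/(\alpha+d-1)}$, is the minimax rate.

The method is to make the correspondence between Gaussians and polynomials local and quantitative. We separate the data by polynomials on small cubes and join these with Gaussian windows, which bounds $\log\|f\|_K$. That bound forces $f$ to resemble a polynomial near the boundary. Away from the boundary, the positivity of the $a_i$ forces it to agree with the nearest neighbor rule.

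The minimax rate is classical [14, 18]. It is attained by estimators designed for boundaries and, up to small losses, by global minimizers of empirical risk over deep networks [13, 21]. In the related regression problem, linear methods such as RLS can be provably suboptimal [11].

The earlier rates that we know for Gaussian SVMs do not improve with the smoothness of the boundary. Those of Steinwart and Scovel [23] and Hamm and Steinwart [9] give at best $n^{-1/(d+1)}$ for noiseless uniform data, although they also cover noise. Sharp margin bounds [10] grow linearly in $\|f\|_K^2$, which is far too large here. We build on Belkin's observation [3] that the capacity of a smooth kernel grows only polylogarithmically in the norm. Blaschzyk and Steinwart [4] treat points near and far from the boundary separately for localized SVMs, and Paccolat et al. [20] give heuristic learning curves for SVMs near a smooth interface.

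## 2 Notation and definitions

Fix $d\ge2$, $\alpha\ge1$, $A\ge2$ and an integer $J\ge1$. Let $\Omega=[-1,1]^d$, $s=\alpha+d$ and $\sigma_+=\max(1,\sigma)$. Cubes are axis-parallel. The $C^\alpha$ norm is the largest of the sup norms on $\Omega$ of the derivatives of order at most $\lceil\alpha\rceil-1$ and the Hölder constants, with exponent $\alpha+1-\lceil\alpha\rceil$, of those of top order.

**Definition 1 (problems).** A problem in $\mathcal P$ consists of a distribution $\mu$ on $\Omega$ with density at most $A$, and a labelling

$$y(x)=\Phi(\operatorname{sgn}g_1(x),\dots,\operatorname{sgn}g_J(x)).$$

Here $\Phi:\{\pm1\}^J\to\{\pm1\}$ is arbitrary, $\operatorname{sgn}0=1$, each $g_j$ has $C^\alpha$ norm at most $A$, and

$$\operatorname{vol}\{x\in Q:|g_j(x)|\le t\}\le A\,t\,\ell^{d-1}\tag{4}$$

for every $t>0$ and every cube $Q\subset\Omega$ of side $\ell$.

For example, a graph $g=x^{(d)}-b(x^{(1)},\dots,x^{(d-1)})$ satisfies (4), where superscripts denote coordinates. The function $\Phi$ allows unions, intersections and corners.

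The $x_i$ are independent draws from $\mu$, and $y_i=y(x_i)$. We write $\operatorname{err}(f)=\mu\{x:y(x)f(x)\le0\}$. The letters $c,C$ denote positive constants that depend only on $d,\alpha,A,J$ and may change from line to line. We always assume that $n$ exceeds such a constant and that $\sigma\ge1/n$.

**Definition 2 (cells).** For an integer $k$ with $\log n\le k\le n$, put $\Lambda=k\log n$. Let $\rho$ be the least number of the form $2/N$, with $N$ a positive integer, that is at least $\min(2,\kappa\sigma\sqrt\Lambda)$. The constant $\kappa\ge2$ is fixed in the proof of Theorem 1. The *cells* are the cubes of side $\rho$ that tile $\Omega$.

Thus $1/n\le\rho\le\min(2,2\kappa\sigma\sqrt\Lambda)$. Either there is a single cell, or $\rho\ge\kappa\sigma\sqrt\Lambda$ and $\sigma<1$.

**Definition 3 (simple problems).** A problem is *$k$-simple* if, for every cube $Q\subset\Omega$ of side at most $2d\rho$, some polynomial $p$ of degree at most $k$ satisfies

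$$\mu\{x\in Q:y(x)p(x)\le0\}\le k^d/n.\tag{5}$$

We use five standard facts.

**(F1) Jackson's theorem [24].** Let $g$ have $C^\alpha$ norm at most $A$, let $Q\subset\Omega$ be a cube of side $\ell$, and let $m\ge\alpha$ be an integer. Some polynomial of degree at most $m$ is within $C(\ell/m)^\alpha$ of $g$ on $Q$.

**(F2) The Remez inequality [7].** If $p$ has degree at most $m$, with $m\geq1$, and $\max_Q|p|=1$ on a cube $Q$, then $\operatorname{vol}\{x\in Q:|p(x)|\le\eta^m\}\le4d\eta\operatorname{vol}Q$.

**(F3) The $\epsilon$-net theorem [5].** Fix a cube $Q$ and a $D$-dimensional vector space of measurable functions. With probability at least $1-\delta$, every set $\{x\in Q:v(x)\ge0\}$, with $v$ in the space, that contains no training point has mass at most $C(D\log n+\log(1/\delta))/n$.

**(F4) A basis of $\mathcal H$ [22].** For any $z\in\mathbb R^d$, the functions $(x-z)^IK(z,x)/(\sigma^{|I|}\sqrt{I!})$, indexed by multi-indices $I$, are orthonormal in $\mathcal H$.

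**(F5) Cartan's estimate [15, Ch. I, Theorem 11].** Let $F$ be entire, with $|F(0)|\ge1$ and $|F|\le e^H$ on $|z|\le2eR$. For $0<\eta<1$, we have $\log|F|\ge-(2+\log(3e/2\eta))H$ on $[0,R]$ outside a set of length at most $8\eta R$.

## 3 Separating polynomials

We first approximate the labelling on one cube. Corners are handled by Newman's construction [19], used as in Beigel, Reingold and Spielman [2].

**Lemma 1.** *Every problem in $\mathcal P$ is $k$-simple if*

$$k\ge C\log n\qquad\text{and}\qquad k^s\ge Cn\rho^{s-1}\log^\alpha n.\tag{6}$$

*If the $g_j$ are polynomials of degree at most $m$, with $m\geq1$, then $k\ge Cm\log n$ suffices.*

*Proof.* On a cube $Q$ of side at most $2d\rho$, use (F1) to choose polynomials $p_j$ of degree at most $m$ with $|p_j-g_j|\le\epsilon=C(\rho/m)^\alpha$. They are bounded on $Q$ by a constant $B$. Define

$$N(t)=\prod_{i=0}^{\lceil\log_2n\rceil}(t+2^{-i})^{2J},\qquad p=\sum_{b\in\{\pm1\}^J}\Phi(b)\prod_{j=1}^JN(b_jp_j/B).$$

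For $1/n\le t\le1$, each ratio $|2^{-i}-t|/(2^{-i}+t)$ is at most $1$, and one of them is at most $1/3$. Hence $0\le N(-t)\le9^{-J}N(t)$.

Suppose that $\min_j|g_j(x)|>\epsilon+B/n$. Then the term of $p(x)$ with $b_j=\operatorname{sgn}g_j(x)$ outweighs all the others together, so $y(x)p(x)>0$. By (4), the rest of $Q$ has mass at most $C\rho^{d-1}(\epsilon+1/n)$.

The degree of $p$ is at most $Cm\log n$. Taking $m=\lfloor k/(C\log n)\rfloor$ gives (5) under (6). For polynomial $g_j$, take $p_j=g_j$ and $\epsilon=0$. $\square$

The SVM must fit every training point, including those that $p$ gets wrong. We correct them with the square of a polynomial vanishing on them, a device of Aspnes et al. [1].

**Lemma 2.** *Let $Q\subset\Omega$ be a cube of side at least $1/n$, and let $p$ be a polynomial of degree at most $k$ satisfying (5). With probability at least $1-n^{-d-2}$, there is a polynomial $P$ of degree at most $Ck$ such that*

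$$y_iP(x_i)\ge1\ \text{ for all }x_i\in Q,\qquad\max_Q|P|\le n^{Ck}.$$

*Proof.* We may assume that $\max_Q|p|=1$, replacing $p$ by $1$ if it is zero. Let $E$ be the set in (5). By the binomial tail bound, $E$ contains fewer than $8k^d$ training points except with probability $e^{-8k^d}$.

Put $m=8dk$. The polynomials of degree at most $m$ form a space of dimension greater than $8k^d$. So there is one, $q$, that vanishes at the training points in $E$ and has $\max_Q|q|=1$. Choose it by a measurable rule that depends only on those points, and set $q=1$ if there are too many of them.

Let $\eta=n^{-d-4}$. When $x_i\notin E$, the polynomial $q$ equals the one computed from the other $n-1$ points, which is independent of $x_i$. Apply (F2), the density bound and a union bound. Except with probability $Cn\eta$,

$$|p(x_i)|>\eta^k\ \text{ for all }x_i\in Q,\qquad|q(x_i)|>\eta^m\ \text{ for all }x_i\in Q\setminus E.$$

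The factor $2q^2-\eta^{2m}$ then equals $-\eta^{2m}$ at the training points in $E$ and exceeds $\eta^{2m}$ at the others in $Q$. Therefore $P=\eta^{-k-2m}\,p\,(2q^2-\eta^{2m})$ has the required properties. Since $k^d\ge\log^2n$, the failure probabilities sum to at most $n^{-d-2}$. $\square$

## 4 Passing from polynomials to Gaussians

Positive combinations preserve correct signs. The polynomials on neighboring cubes therefore need not match, and we can simply add them under Gaussian windows. The result is a counterpart, for finite $\sigma$ and growing $n$, of the scaling $\lambda=\sigma^{-(2k+1)}$ in [16].

**Theorem 1.** *For a $k$-simple problem in $\mathcal P$, with probability at least $1-1/n$, the solution of (1) satisfies*

$$f=\sum_ia_iy_iK(x_i,\cdot),\quad a_i\ge0,\quad y_if(x_i)\ge1,\quad\sum_ia_i\le(n\sigma_+)^{Ck}.\tag{7}$$

*Proof.* For each cell center $z$, choose a cube $Q_z\subset\Omega$ of side $\min(2d\rho,2)$ containing all points of $\Omega$ within $d\rho$ of $z$. There are at most $(2n)^d$ cells. With probability at least $1-1/n$, Lemma 2 supplies a polynomial $P_z$ for every $Q_z$.

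On $[-1,1]^d$, the absolute values of the coefficients of a polynomial of degree $m$ sum to at most $C^m$ times its maximum, as its Chebyshev expansion shows. After an affine change of variables, it follows that the coefficients of $P_z$ in powers of $x-z$ have absolute sum at most $n^{Ck}$. By (F4) and $k\le n$,

$$\max_\Omega|P_z|\le n^{Ck},\qquad\|P_z\,K(z,\cdot)\|_K\le(n\sigma_+)^{Ck}.$$

These constants do not depend on $\kappa$.

Let $G=\sum_zP_z\,K(z,\cdot)$, and consider $y_iG(x_i)$. The cell containing $x_i$ contributes at least $e^{-d\rho^2/8\sigma^2}$. Every other term with $x_i\in Q_z$ is positive. The remaining terms have total size at most

$$(2n)^dn^{Ck}e^{-d^2\rho^2/2\sigma^2}.$$

If there is one cell, no such terms occur. Otherwise $\rho^2/\sigma^2\ge\kappa^2k\log n$, and we fix $\kappa$ so large that this total is at most $\frac12e^{-d\rho^2/8\sigma^2}$.

Thus $2e^{d\rho^2/8\sigma^2}G$ is feasible for (1). Since $\rho^2/\sigma^2\le4\kappa^2k\log n$, its squared norm is at most $(n\sigma_+)^{Ck}$. Finally, $\sum_ia_i=\|f\|_K^2$ by (2). $\square$

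## 5 The decision function

The bound (7) is enormous, but only its logarithm will matter. We draw three deterministic consequences. The first is that $f$ behaves like a polynomial on each cell, with a degree that does not grow with $\sigma$.

**Lemma 3.** *There is an integer $Z=\lceil C\Lambda\rceil$ such that every $f$ satisfying (7) has the following properties.*

*(a) On each cell, $f$ is within $1/4$ of a polynomial of degree at most $Z$.*

*(b) On a segment of length at most $\sqrt d\rho$ that starts at a training point, $f$ has at most $Z$ zeros.*

*Proof.* For $x\in\Omega$ and a real unit vector $u$, the function $F(z)=f(x+zu)$ is entire, and $|F(z)|\le e^{|z|^2/2\sigma^2}\sum_ia_i$. Let $R=6\sqrt d\,\kappa\sigma\sqrt\Lambda$. Then $R\ge3\sigma_+\sqrt d\rho$, and for a suitable $Z=\lceil C\Lambda\rceil$,

$$|F(z)|\le(3\sigma_+)^{Z-1}\qquad(|z|\le R).$$

By Cauchy's estimates, the Taylor terms of degree greater than $Z$ contribute at most $(3\sigma_+)^{Z-1}\sum_{j>Z}(3\sigma_+)^{-j}\le1/6$ on $|z|\le\sqrt d\rho$. Taking $x$ to be the cell center proves (a).

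If $x$ is a training point, then $|F(0)|\ge1$. Jensen's formula bounds the number of zeros in $|z|\le\sqrt d\rho$ by $Z-1$, which proves (b). $\square$

The second consequence is that $f$ follows the nearest neighbor rule unless the two classes are at nearly equal distances.

**Lemma 4.** *Let $f$ satisfy (7), with $\sum_ia_i\le e^L$ and $L\ge1$. Suppose that every training point with label $-y_j$ is at distance at least $\|x-x_j\|+4\sigma\sqrt L$ from $x$. Then $y_jf(x)>0$.*

*Proof.* Say $y_j=1$, and put $b=2\sigma\sqrt L$ and $t=\|x-x_j\|$. Points farther than $b$ from $x_j$ contribute at most $e^Le^{-2L}<1/2$ to $f(x_j)$. Since $f(x_j)\ge1$, the positive points within $b$ of $x_j$ have total weight at least $1/2$. Hence

$$f(x)\ge\tfrac12e^{-(t+b)^2/2\sigma^2}-e^Le^{-(t+2b)^2/2\sigma^2}.$$

This is positive because $(t+2b)^2-(t+b)^2\ge12\sigma^2L$. $\square$

The third consequence is that distant labels have almost no influence on $f$. The proof uses exponential weights, in the spirit of Combes and Thomas [8], but needs no bound on the condition number of the kernel matrix.

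**Lemma 5.** *Let $f$ and $f'$ solve (1) for two labellings of the same points, with $\sum_ia_i\le e^L$ and $\sum_ia_i'\le e^L$. If the labellings agree at all training points within distance $W$ of $x$, then*

$$|f(x)-f'(x)|\le Ce^L\exp\big(-c(W/\sigma)^{2/3}\big).$$

*Proof.* Translate and scale so that $x=0$ and $\sigma=1$. We may assume $W\ge1$. Write $u=f-f'=\sum_i\beta_iK(x_i,\cdot)$ and $S=\sum_i|\beta_i|\le2e^L$. When $\|x_i\|\le W$, feasibility and (2) give

$$\beta_iu(x_i)=(a_i-a_i')\big(y_if(x_i)-y_if'(x_i)\big)\le0.\tag{8}$$

Let $\epsilon=W^{-1/3}$, and let $v$ range over the $2d$ vectors $\pm\epsilon e_1,\dots,\pm\epsilon e_d$. Define

$$w_i=\sum_ve^{2v\cdot x_i},\qquad b_i^v=\beta_ie^{v\cdot x_i}/w_i,\qquad u_v=\sum_ib_i^vK(x_i,\cdot).$$

Then $w_i\ge e^{2\epsilon\|x_i\|/\sqrt d}$ and $|b_i^v|\le|\beta_i|$. From (8) and $|u|\le S$,

$$T:=\sum_i\frac{\beta_iu(x_i)}{w_i}\le S^2e^{-2\epsilon W/\sqrt d}.\tag{9}$$

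Expand $u(x_i)$ and symmetrize, using $1/w_i+1/w_j=(w_i+w_j)/(w_iw_j)$. This gives

$$T=\sum_v\sum_{i,j}b_i^vb_j^vK(x_i,x_j)\cosh\big(v\cdot(x_i-x_j)\big).$$

For a standard Gaussian vector $\omega$,

$$\mathbb E\big[e^{\mathrm i\omega\cdot z}\cos(v\cdot\omega)\big]=e^{-\epsilon^2/2}e^{-\|z\|^2/2}\cosh(v\cdot z).$$

With $F_v(\omega)=\sum_ib_i^ve^{\mathrm i\omega\cdot x_i}$, we therefore have

$$T=e^{\epsilon^2/2}\sum_v\mathbb E\big[|F_v(\omega)|^2\cos(v\cdot\omega)\big].$$

Now $|F_v|\le S$ and $\mathbb E|F_v|^2=\|u_v\|_K^2$. The cosine is at least $1/2$ unless $|v\cdot\omega|>1$, an event of probability at most $2e^{-1/(2\epsilon^2)}$. Combining this with (9) and $\epsilon W=\epsilon^{-2}=W^{2/3}$,

$$\sum_v\|u_v\|_K^2\le CS^2e^{-cW^{2/3}}.$$

Finally, $\sum_vb_i^ve^{v\cdot x_i}=\beta_i$, so $u(0)=e^{\epsilon^2/2}\sum_vu_v(v)$. The claim follows from $|u_v(v)|\le\|u_v\|_K$. $\square$

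## 6 The error rate

We start with an upper bound in which only the cells near the boundary are counted.

**Theorem 2.** *For a $k$-simple problem in $\mathcal P$, the solution of (1) satisfies*

$$\mathbb E\operatorname{err}(f)\le C\min\Big\{\frac{\rho^{1-d}\Lambda^d\log n}{n},\ \ \rho+n^{-1/d}\Big\}.$$

*Proof.* Events of probability $O(1/n)$ do not affect either bound, so we count errors only when (7) holds.

*Errors in one cell.* Let $p$ be the polynomial from Lemma 3(a). The part of the cell where $\frac12-y(x)p(x)\ge0$ contains every misclassified point of the cell and no training point. The functions $\frac12-yp$ lie in a fixed space of dimension at most $C\Lambda^d$. By (F3) and a union bound, with probability at least $1-1/n$, every cell carries error at most

$$C\Lambda^d(\log n)/n.\tag{10}$$

If there is only one cell, this proves the first bound, and the second is trivial. Otherwise $\sigma<1$, so $\sum_ia_i\le e^L$ with $L=C\Lambda$, and $\sigma\sqrt L\le C\rho$.

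*Errors far from the boundary.* Let $\Gamma\subset\Omega$ be the union of the zero sets of the $g_j$. If it is empty, all labels agree and $f$ makes no errors. Otherwise let $\Gamma_\tau$ be its $\tau$-neighborhood in $\Omega$. The $g_j$ are Lipschitz, so (4) gives $\operatorname{vol}\Gamma_\tau\le C\tau$. Consequently, in a tiling of $\Omega$ by cubes of side comparable to $\tau$, at most $C\tau^{1-d}$ cubes meet $\Gamma_{2\tau}$.

For $8\sigma\sqrt L\le\tau\le2\sqrt d$, tile $\Omega$ by cubes of diameter between $\tau/4$ and $\tau/2$. Let $x\in\Gamma_{2\tau}\setminus\Gamma_\tau$. All points of $\Omega$ within $\tau$ of $x$ share its label. By Lemma 4, $x$ is classified correctly whenever its cube contains a training point. A cube of mass $m$ is empty with probability $(1-m)^n$, and $m(1-m)^n\le1/n$. The expected error in $\Gamma_{2\tau}\setminus\Gamma_\tau$ is thus at most $C\tau^{1-d}/n$.

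Sum over $\tau=\tau_0,2\tau_0,4\tau_0,\dots$. For any $\tau_0\ge8\sigma\sqrt L$, the expected error outside $\Gamma_{\tau_0}$ is at most $C\tau_0^{1-d}/n$.

*Conclusion.* For the first bound, take $\tau_0=C\rho$ and apply (10) to the at most $C\rho^{1-d}$ cells meeting $\Gamma_{\tau_0}$. For the second, take $\tau_0=\max(C\rho,n^{-1/d})$ and use $\mu(\Gamma_{\tau_0})\le C\tau_0$. $\square$

We can now prove the main result.

**Theorem 3.** *Let $r(n,\sigma)$ be given by (3). For every $\sigma\ge1/n$, the solution of (1) satisfies*

$$\frac{r(n,\sigma)}{\log^Cn}\ \le\ \sup_{\mathcal P}\mathbb E\operatorname{err}(f)\ \le\ C\,r(n,\sigma)\log^{4d+1}n.$$

*The constants do not depend on $\sigma$. The lower bound already holds for uniform $\mu$ and a boundary that is a single smooth graph.*

*Proof.* Let $k_*$ be the least real number $k_*\ge1$ such that

$$k_*^s\ge n\rho_*^{s-1},\qquad\text{where }\rho_*=\min(1,\sigma\sqrt{k_*}).$$

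If $\sigma\le n^{-1/(s-1)}$, then $k_*=1$ and $\rho_*=\sigma$. Otherwise equality holds. In that case $k_*=(n\sigma^{s-1})^{2/(s+1)}$ for $\sigma\le n^{-1/(2s)}$, and $k_*=n^{1/s}$ for larger $\sigma$. Substitution gives

$$\rho_*^{1-d}k_*^d/n=(\rho_*/k_*)^\alpha=r(n,\sigma)\qquad\text{for }\sigma\ge n^{-1/(s-1)}.\tag{11}$$

Set $k=\lceil k_*\log^3n\rceil$. Then $\log n\le k\le n$, $\Lambda\le2k_*\log^4n$ and $\rho_*\le\rho\le C\rho_*\log^2n$. Since $3s>2(s-1)+\alpha$, condition (6) holds. So every problem in $\mathcal P$ is $k$-simple for this one value of $k$.

Theorem 2 now gives the upper bound: use its second estimate for $\sigma\le n^{-1/d}$ and its first estimate otherwise.

For the lower bound let $\mu$ be uniform. In each of the problems below, (7) holds with probability at least $1-1/n$.

*Case 1: $\sigma\ge n^{-1/(s-1)}$.* We choose a boundary that oscillates faster than $f$ can. With $Z$ from Lemma 3, let

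$$h=\frac{\rho}{16Z},\qquad t=ch^\alpha,\qquad y(x)=\operatorname{sgn}\big(x^{(d)}-2t\sin(2\pi x^{(1)}/h)\big).$$

For small $c$ this problem belongs to $\mathcal P$. In the slab $|x^{(d)}|<t$, the label is $-1$ where the sine is at least $1/2$, and $+1$ where it is at most $-1/2$. Each condition holds on a third of every period.

Cut the slab into boxes with $d-1$ sides of length $\rho$ and height $2t\le\rho$. Suppose that (7) holds and that a box $B$ contains a training point $x_j$. One of the two faces of $B$ perpendicular to $e_1$ is at distance $\delta\ge\rho/2$ from $x_j$. Parametrize the cone over this face by $x_j+\theta(w-x_j)$, with $w$ in the face and $0\le\theta\le1$. Its volume element is $\delta\theta^{d-1}\,d\theta\,dw$.

For each $w$, the range $1/2\le\theta\le1$ contains at least $\delta/(4h)\ge2Z$ disjoint periods of the sine, each of length $h/\delta$. By Lemma 3(b), at least $\delta/(8h)$ of them contain no zero of $f$. On each of these $f$ has constant sign, so it is wrong on at least a third of the period. The misclassified values of $\theta\in[1/2,1]$ therefore have measure at least $1/24$. Integrating over $w$, a fraction at least $2^{-d}/24$ of $B$ is misclassified.

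A given box contains a training point with probability at least $c\min(1,n\rho^{d-1}t)$, and

$$n\rho^{d-1}t\ge\frac{cn\rho_*^{s-1}}{(k_*\log^4n)^\alpha}=\frac{ck_*^d}{\log^{4\alpha}n}.$$

This probability is thus at least $c\log^{-4\alpha}n$, much more than the failure probability of (7). The boxes have total mass $t\ge c(\rho_*/k_*)^\alpha\log^{-4\alpha}n$. By (11), $\mathbb E\operatorname{err}(f)\ge c\,r(n,\sigma)\log^{-8\alpha}n$.

In the remaining cases $k_*=1$, so (7) gives $\sum_ia_i\le e^L$ with $L=C\log^4n$.

*Case 2: $4\sigma\sqrt L\le n^{-1/d}$.* Let $t=n^{-1/d}$ and $y(x)=\operatorname{sgn}x^{(d)}$. Fix $x$ with $-t<x^{(d)}<0$. The positive points within $2t$ of $x$ have mass at least $c/n$, and the negative points within $3t$ have mass at most $C/n$. With probability at least $c$, the first set contains a training point and the second does not. If (7) also holds, Lemma 4 gives $f(x)>0$, which is an error. Integrating over $x$ yields $\mathbb E\operatorname{err}(f)\ge cn^{-1/d}$.

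*Case 3: $4\sigma\sqrt L>n^{-1/d}$ and $\sigma<n^{-1/(s-1)}$.* On the same training points, let $f$ and $f'$ be the solutions for the labellings $\operatorname{sgn}x^{(d)}$ and $\operatorname{sgn}(x^{(d)}-t)$. We choose $t$ below.

We first show that $f$ is rarely very small. Put $R=n^{-1/d}\log n$. With probability at least $1-1/n$, the balls of radius $R$ about the training points cover $\Omega$. Suppose that they do, and that (7) holds for both $f$ and $f'$.

Since $R/\sigma\le4\sqrt L\log n$, we can apply (F5) to $F(z)=f(x_j+zu)$, for each training point $x_j$ and unit vector $u$, with $H=CL\log^2n$ and $\eta=n^{-3}$. Integrating in polar coordinates and summing over $j$ gives

$$\mu\{x:|f(x)|\le e^{-L'}\}\le Cn\eta R^d\le n^{-2},\qquad L'=CL\log^3n.\tag{12}$$

Take $W=C\sigma(L+L')^{3/2}$, with $C$ so large that the bound in Lemma 5 is at most $e^{-L'}$ and $W\ge4\sigma\sqrt L$. Then $n^{-1/d}\le W\le1$. Set $t=W^{1-d}/n$, so that $1/n\le t\le n^{-1/d}$.

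Up to a null set, the two labellings differ exactly on the slab $U=\{0<x^{(d)}<t\}$, which has mass $t/2$. For $x\in U$, the part of $U$ within $W$ of $x$ has mass at most $W^{d-1}t/2$. With probability at least $1/2$ it contains no training point, and then $|f(x)-f'(x)|\le e^{-L'}$. Unless $x$ lies in the set (12), $f(x)$ and $f'(x)$ then have the same sign, so one of them is wrong. Measuring each error against its own labelling,

$$\mathbb E\operatorname{err}(f)+\mathbb E\operatorname{err}(f')\ge\frac t2\Big(\frac12-\frac3n\Big)-n^{-2}\ge ct\ge\frac{\sigma^{1-d}}{n\log^Cn}.$$

In this range $\sigma^{1-d}/n\ge r(n,\sigma)$, which completes the proof. $\square$

**Corollary 1.** *Solve (1) on half of the data for each $\sigma=2^{-j}$ in $[4/n,1]$, and keep the solution with the fewest errors on the other half. For every $\alpha\ge1$, this classifier has expected error at most $Cn^{-\alpha/(\alpha+d-1)}\log^{4d+1}n$ on $\mathcal P$. Every classifier has worst-case expected error at least $cn^{-\alpha/(\alpha+d-1)}$.*

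*Proof.* By Bernstein's inequality and a union bound, the expected error of the selected solution is at most $C$ times that of the best candidate, plus $C(\log\log n)/n$. One candidate bandwidth is within a factor of two of $h=n^{-1/(s-1)}$, so Theorem 3 gives the upper bound.

The lower bound is classical [14], and we recall the argument. Take $\mu$ uniform, and take $ch^{1-d}$ smooth nonnegative bumps on $[-1,1]^{d-1}$ with disjoint supports, width $h$ and height $ch^\alpha$. Let the boundary be the graph of the sum of a uniformly random subset of them. The region under one bump has mass of order $1/n$. With probability at least $c$ it contains no training point, and its label is then a fair coin given the data. The expected error is therefore at least $ch^{1-d}/n=ch^\alpha$. $\square$

The result extends to a family of losses that includes the hinge, squared hinge, logistic and exponential losses.

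**Corollary 2.** *Let $V:\mathbb R\to[0,\infty)$ be convex and nonincreasing, with $V(0)>0$ and $V(t)=O(1/t)$ as $t\to\infty$. Take $k$ as in Theorem 3, let $M=(n\sigma_+)^{Ck}$ be the bound in (7), and put $\lambda=n^{-6}/M$. Then Theorem 3 holds, with constants that also depend on $V$, for the minimizer of*

$$\frac1n\sum_iV(y_if(x_i))+\lambda\|f\|_K^2.$$

*Proof.* Choose $t_0>0$ with $V(t_0)>0$. On the event of Theorem 1, $n^2$ times the solution of (1) has objective $O(n^{-2})<V(t_0)/n$. So the minimizer satisfies $y_if(x_i)>t_0$ for all $i$.

The minimizer has the form $\sum_ia_iy_iK(x_i,\cdot)$ with $-2n\lambda a_i\in\partial V(y_if(x_i))$. Hence $0\le a_i\le C/(n\lambda)$, and $f/t_0$ satisfies (7) with a larger constant. Inequality (8) holds because $\partial V$ is monotone. Lemmas 3–5 and Theorems 2 and 3 used no other property of the solution. $\square$

## 7 An Example

Consider uniform data in the square, with a boundary made of $C^4$ curves, so that $d=2$ and $\alpha=4$. Theorem 3 gives the following worst-case errors, up to logarithms.

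| Bandwidth | Error |
|---|---|
| $n^{-1}\le\sigma\le n^{-1/2}$ | $n^{-1/2}$ |
| $n^{-1/2}\le\sigma\le n^{-1/5}$ | $1/(n\sigma)$ |
| $\sigma=n^{-1/5}$ | $n^{-4/5}$ (minimax) |
| $n^{-1/5}\le\sigma\le n^{-1/12}$ | $(\sigma^2/n)^{4/7}$ |
| $n^{-1/12}\le\sigma<\infty$ | $n^{-2/3}$ |

The bound available from [9], with both parameters tuned, is $n^{-1/3}$.

If the classes are polygons, the second part of Lemma 1 lets us take $k=\lceil C\log n\rceil$. Theorem 2 then bounds the error by $C(\log n)^5/n$ for every $\sigma\ge1$. For polyhedral classes in $d$ dimensions the bound is $C(\log n)^{2d+1}/n$.

## 8 Discussion

For the SVM, Theorem 3 establishes a plateau like the one Lippert and Rifkin saw in their RLS experiments. Beyond $\sigma=n^{-1/(2\alpha+2d)}$, the exponent of the error no longer depends on the bandwidth. On this plateau the solution is uniformly close to a polynomial, as they suspected. Its degree is at most about $n^{1/(\alpha+d)}$, and it adjusts to the boundary without any tuning. For very smooth boundaries the rate approaches $1/n$, which helps to explain why very wide kernels can do so well.

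The theorem also supports their advice to test kernel approximations at moderate $\sigma$. A single polynomial spends its degrees of freedom over all $d$ dimensions, while a well-chosen bandwidth confines the errors to a neighborhood of the $(d-1)$-dimensional boundary. The lower bound shows that the resulting gap is a power of $n$.

Several limitations remain. The labels are noiseless, and we make no claim under label noise. The logarithmic factors are not optimized, and the constants depend on the dimension. We analyze the exact solution, and computing it at large $\sigma$ may require extended precision. Finally, the square loss penalizes large correct outputs, and our construction relies on such outputs. Determining the analogue of (3) for RLS classification is left open.
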